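# Census designs for fractional death and fractional birth processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators for fractional birth and death processes usually require every event time. We ask when the population should be counted if only $m$ counts can be afforded. For the fractional linear death process of order $\nu<1$ with $n$ initial individuals, we determine the best attainable precision for both parameters, up to constant factors, for all $m$ and $n$. A schedule fixed in advance needs order $n^{1/\nu}$ counts to match complete observation. A sequential rule does so with order $n$ counts, and this order cannot be improved. The optimal rates are attained by an exact logistic regression. A polynomial advantage of sequential designs is also proved for the fractional Yule and the fractional sublinear death processes.

## 1 Introduction

The fractional birth process (Orsingher and Polito 2010) and the fractional death processes (Orsingher et al. 2010) describe populations that change in bursts separated by long pauses. Cahoy and Polito (2014) estimated their parameters by a linear regression of the logarithms of the inter-event times. That method needs the complete trajectory. Here we suppose that the population can be counted only $m$ times, and ask when the counts should be taken.

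For the classical birth process this question goes back to Becker and Kersting (1983). Eshragh et al. (2024) treated imperfect counts, and Javeed and Hooker (2017) computed sequential observation times for diffusions. Davison et al. (2021) studied estimation from discretely observed Markov birth and death processes. On the fractional side, Kerger and Kobayashi (2020) estimated the index of an inverse stable subordinator from the numbers of constant periods in replicated paths. We know of no earlier result on the choice of observation times for a fractional population process.

We first recall the model. Write $T\sim\mathrm{ML}(\lambda)$ if
$$\Pr\{T>t\}=E_{\nu,1}(-\lambda t^\nu),\qquad\text{equivalently}\qquad \mathbb E e^{-rT}=\frac{\lambda}{\lambda+r^\nu},$$
where $E_{\nu,1}(x)=\sum_{j\ge0}x^j/\Gamma(\nu j+1)$ is the Mittag-Leffler function. The fractional linear death process $M(t)$ starts from $n\ge2$ and spends independent times $T_k\sim\mathrm{ML}(\mu k)$ at the *levels* $k=n,\dots,1$.

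A *design* chooses census times $0=t_0\le t_1\le\dots\le t_m$, and the data are the pairs $(t_j,M(t_j))$. It may use auxiliary randomness independent of $M$. The design is *sequential* if $t_j$ may depend on the earlier counts, and *fixed* if it may not.

We show that each observation scheme has an effective sample size $K$, given in Table 1. With $\Lambda=\ln(en/K)$, the smallest attainable errors have the orders
$$\frac1{\Lambda\sqrt K}\ \text{ for }\nu,\qquad \frac{\ln(en)}{\Lambda\sqrt K}\ \text{ for }\ln\mu,\qquad \frac1{\sqrt K}\ \text{ for }\ln\mu\text{ when }\nu\text{ is known}.\tag{1.1}$$
The precise statement is Theorem 3.4.

**Table 1.** Effective sample sizes for $0<\nu<1$.

| Observation scheme | $K$ |
|---|---|
| Complete trajectory | $n$ |
| Best sequential design | $\min\{n,\ m\}$ |
| Best fixed design | $\min\{n,\ m,\ m^\nu\ln^{1-\nu}(e+n/m^\nu)\}$ |

The first row gives the orders attained by Cahoy and Polito (2014). The other two have no classical counterpart. When $\nu=1$ is known, the single binomial count $M(1)$ already estimates $\mu$ with error $n^{-1/2}$. When $\nu<1$, a change between consecutive counts carries only bounded information about $\mu$, however many deaths it represents. A fixed design loses precision because too many of its censuses fall inside pauses.

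Section 2 derives the properties of census data that we need, including an information bound for all designs. Section 3 constructs the estimators and designs, proves their optimality, and treats the other two processes. Section 4 concludes.

## 2 More properties of the fractional linear death process

Throughout, $\nu$ lies in a compact subinterval of $(0,1)$ and $|\ln\mu|\le1$. Positive constants $c,C$ never depend on $n$, $m$ or the design, and $x\asymp y$ means $cy\le x\le Cy$. The variables $\mathcal E,\mathcal E_1,\mathcal E_2,\dots$ are independent standard exponentials.

Let $S$ be the stable subordinator with $\mathbb Ee^{-rS(v)}=e^{-vr^\nu}$, and let $L(t)=\inf\{v:S(v)>t\}$. At an independent exponential time of rate $\lambda$, $S$ has the law $\mathrm{ML}(\lambda)$. We may therefore take $M(t)=Z(\mu L(t))$, where $Z$ is an independent classical linear death process of unit intensity (cf. Meerschaert et al. 2011). Equivalently, the lifetimes are $S(\zeta_1),\dots,S(\zeta_n)$ with independent exponential $\zeta_i$ of rate $\mu$.

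For $T\sim\mathrm{ML}(\lambda)$,
$$\Pr\{T>x\}\le \frac{C}{\lambda x^\nu},\qquad \Pr\{T\le x\}\asymp 1\wedge\lambda x^\nu.\tag{2.1}$$
These follow from $(1-e^{-1})\Pr\{T>x\}\le1-\mathbb Ee^{-T/x}$ and $\Pr\{T\le x\}=\mathbb E[1-e^{-\lambda x^\nu L(1)}]$. Moreover (Gorenflo and Mainardi 1997),
$$T\overset d=\lambda^{-1/\nu}\mathcal E/\Omega,\qquad \Pr\{\Omega\in dw\}=\frac{\sin\pi\nu}{\pi}\,\frac{w^{\nu-1}\,dw}{w^{2\nu}+2w^\nu\cos\pi\nu+1},\tag{2.2}$$
with $\Omega$ independent of $\mathcal E$. In particular, $T$ has a decreasing density. Finally, Jensen's inequality gives, for $w_i>0$ and $0<a<1$,
$$\mathbb E\Big(\sum w_i\mathcal E_i\Big)^{-a}\le\Gamma(1-a)\Big(\sum w_i\Big)^{-a}.\tag{2.3}$$

### 2.1 The levels seen by a design

Call a design *exponential* if $t_j=t_{j-1}+\mathcal E_j/r_j$, where $r_j>0$ is a function of the earlier censuses. Level $k$ is entered at time $D_k=T_n+\dots+T_{k+1}$.

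Let $R_k$ be the rate in force at that time. That is, $R_n=r_1$, $R_k=r_j$ if $M(t_j)\le k<M(t_{j-1})$, and $R_k=0$ if $k<M(t_m)$. Let $\xi_k$ be the indicator that level $k$ is *seen*, meaning that $M(t_j)=k$ for some $j\ge1$. Both $R_k$ and $\xi_k$ can be read from the data.

Let $\mathcal G_k$ be generated by $T_n,\dots,T_{k+1}$ and the censuses before $D_k$. Then $R_k$ is $\mathcal G_k$-measurable and $\xi_k$ is $\mathcal G_{k-1}$-measurable.

**Theorem 2.1.** *For every exponential design,*
$$p_k:=\Pr\{\xi_k=1\mid\mathcal G_k\}=\frac{R_k^\nu}{R_k^\nu+\mu k}.$$

*Proof.* On $\{t_{j-1}<D_k\}$, the first $j-1$ censuses and $r_j$ are functions of $T_n,\dots,T_{k+1},\mathcal E_1,\dots,\mathcal E_{j-1}$. The further condition $t_j\ge D_k$ says only that $\mathcal E_j\ge r_j(D_k-t_{j-1})$.

Hence, given $\mathcal G_k$ with $R_k>0$, the wait from $D_k$ to the next census is exponential with rate $R_k$. It is independent of $T_k,\dots,T_1$ and of the later $\mathcal E_i$. For $k=n$ this holds by definition. Level $k$ is seen when the wait is shorter than $T_k$, which has probability $1-\mathbb Ee^{-rT_k}$ at $r=R_k$. ∎

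For a constant rate and unlimited budget, the $\xi_k$ are the independent indicators of the Feller coupling for the Ewens sampling formula (Arratia et al. 2003). Poisson sampling of a stable subordinator is a classical device (Pitman and Yor 1992). What matters here is that the rates may depend on the data.

We record two consequences. Let $N=\#\{j:M(t_j)\ne M(t_{j-1})\}$ be the number of changes, so that $N\le m\wedge n$. If $\mathcal A$ is a set of levels with $\{k\in\mathcal A\}\in\mathcal G_k$, then for $x,\beta>0$,
$$\mathbb E\sum_kp_k\le1+\mathbb EN,\qquad \Pr\Big\{\sum_{\mathcal A}\xi_k\ge x,\ \sum_{\mathcal A}p_k\le\beta x\Big\}\le\beta.\tag{2.4}$$
For the second bound, add the $\xi_k$ only while the running sum of the $p_k$ stays at most $\beta x$, and use Markov's inequality.

### 2.2 The number of changes under a fixed design

**Lemma 2.2.** *Let $0<a\le1\le x$. Among $m$ disjoint bounded intervals in $(a,\infty)$, the expected number that meet $S([0,x])$ is at most $Cm^\nu\ln^{1-\nu}(ex/a)$.*

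*Proof.* We use the standard comparison of hitting probabilities with a potential. Let $\zeta$ be an independent exponential variable of mean $x$, and let $f$ be the density of $T=S(\zeta)\sim\mathrm{ML}(1/x)$.

If $I=(s,s+\delta]$ meets $S([0,x])$, then $F_I=\{L(s)\le x,\ S(L(s))\le s+\delta\}$ occurs. The strong Markov property at $L(s)$, the lack of memory of $\zeta$ and the monotonicity of $f$ give
$$e^{-1}\Pr(F_I)\Pr\{T\le\delta\}\le\Pr\{s\le T\le s+2\delta\}\le2\int_If.$$
By (2.1) and Hölder's inequality,
$$\Pr(F_I)\le C(1+x\delta^{-\nu})\int_If\le C\int_If+C\Big(\int_I(xf)^{1/(1-\nu)}\Big)^{1-\nu}.$$
Applying Hölder's inequality again, the sum over the intervals is at most
$$C+Cm^\nu\Big(\int_a^\infty(xf)^{1/(1-\nu)}\Big)^{1-\nu}.$$
Now $xf(t)\le x\Pr\{T\le t\}/t\le C\min\{t^{\nu-1},x/t\}$. Splitting the integral at $x^{1/\nu}$ bounds it by $C\ln(ex/a)$. ∎

**Theorem 2.3.** *Every fixed design satisfies $\mathbb EN\le Cm^\nu\ln^{1-\nu}(e+n/m^\nu)$.*

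*Proof.* Condition on the census times. Since $N\le n$, we may assume $m^\nu<n$. Put $a=mn^{-1/\nu}$ and $x=e\ln(e+n/m^\nu)$.

The expected number of deaths by time $a$ is at most $Cna^\nu=Cm^\nu$. The expected number of individuals with $\zeta_i>x$ is $ne^{-\mu x}\le m^\nu$. All other deaths lie in $S([0,x])\cap(a,\infty)$, so Lemma 2.2 completes the proof. ∎

### 2.3 The information in one change

Fix $\nu_0\in(0,1)$ and put $\eta=\frac12\min\{\nu_0,1-\nu_0\}$. We use two paths $(\nu_s,\mu_s)$, $0\le s\le\varepsilon$:

- **(I)** $(\nu_0,\ e^s)$, with $\varepsilon\le1$;
- **(II)** $(\nu_0+s,\ n^{s/\nu_0})$, with $\varepsilon\le\eta/\ln(en)$.

Start the process from $k\in\{1,\dots,n\}$. Let $Q_s^{k,h}$ be the joint law of $k'=M(h)$ and the time of the first death after $h$, which is $\infty$ if $k'=0$. Write
$$d^2(k,h)=\int\Big(\sqrt{dQ_\varepsilon^{k,h}}-\sqrt{dQ_0^{k,h}}\Big)^2 .$$

**Lemma 2.4.** *On path (I), $d^2(k,h)\le C\varepsilon^2$. On path (II), if $B\ge1$ and $h^{\nu_0}\le Bn$, then*
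$$d^2(k,h)\le C_B\,\varepsilon^2\ln^2(e+u),\qquad u=\sqrt{n/k}+k(1\wedge h^{\nu_0}).$$

*Proof.* If densities $f_s$ are positive on a common set and smooth in $s$, with scores $\psi_s=\partial_s\ln f_s$, the Cauchy–Schwarz inequality gives
$$\int_F\big(\sqrt{f_\varepsilon}-\sqrt{f_0}\big)^2\le\frac{\varepsilon^2}4\sup_s\mathbb E_s[\psi_s^2\mathbf 1_F].\tag{2.5}$$
Enlarging the observation can only increase the left side. We construct an enlargement with an explicit score, first for $h>0$.

*The enlargement.* Put $X=S(L(h)-)/h$ and $\Delta=S(L(h))/h-X$. By the compensation formula (Bertoin 1996, Chapter III), $(L(h)/h^\nu,X,\Delta)$ has density
$$g_v(x)\,\frac{\nu z^{-1-\nu}}{\Gamma(1-\nu)},\qquad v>0,\quad 0<x<1<x+z,$$
where $g_v$ is the density of $S(v)$. The substitution $v=x^\nu w$ gives
$$g_v(x)\,dv=x^{\nu-1}w^{-1/\nu}g_1(w^{-1/\nu})\,dw.$$
Thus $(X,\Delta)$ has density $\pi^{-1}\nu\sin(\pi\nu)\,x^{\nu-1}z^{-1-\nu}$. Independently of it, $L(h)/(hX)^\nu$ has the size-biased law of $S(1)^{-\nu}$.

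Kanter (1975) showed that $S(1)^{-\nu}\overset d=\mathcal E^{1-\nu}\varphi_\nu(U_0)$, where $U_0$ is independent and uniform on $(0,\pi)$ and
$$\varphi_\nu(t)=\frac{\sin t}{\sin^\nu(\nu t)\,\sin^{1-\nu}((1-\nu)t)}.$$
Consequently
$$V:=\mu L(h)=\mu(hX)^\nu\varphi_\nu(U)\,G^{1-\nu}.$$
Here $U$ has density proportional to $\varphi_\nu$, $G$ is gamma with shape $2-\nu$, and $(X,\Delta),U,G$ are independent.

Given these variables, $k'=Z(V)$ has a law that depends only on $V$. If $k'\ge1$, the next death occurs at $h(X+\Delta)+T'$, with a fresh $T'\sim\mathrm{ML}(\mu k')$ represented as in (2.2). Our observation is therefore a parameter-free function of
$$(X,\Delta,U,V,k',\Omega,T'),$$
where the last two entries are omitted if $k'=0$.

*The score.* We differentiate the successive conditional log-densities of this vector.

- The pair $(X,\Delta)$ contributes $O(1+|\ln X|+|\ln\Delta|)$.
- The variable $U$ contributes $O(1)$, because $\partial_\nu\ln\varphi_\nu$ is bounded on $(0,\pi)$.
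- Write $\ln V=a_s+(1-\nu)\ln G$. Its conditional log-density is $(2-\nu)\ln G-G-\ln[(1-\nu)\Gamma(2-\nu)]$. The derivative at fixed $V$ is $O\big((1+G)(1+|\ln G|+|\partial_sa_s|)\big)$. On (I), $\partial_sa_s=1$. On (II), $\partial_sa_s=\ln y+\ln X+O(1)$, where $y=hn^{1/\nu_0}$.
- The count $k'$ contributes nothing.
- The pair $(\Omega,T')$ contributes $O(1+|\ln\Omega|)+(1-\mathcal E)\,\partial_s[\nu_s^{-1}\ln(\mu_sk')]$. The last derivative is $1/\nu_0$ on (I) and $\nu_s^{-2}\ln(n/k')$ on (II).

The variables $\ln X,\ln\Delta,\ln G,\ln\Omega,G,\mathcal E$ have bounded moments of each order. By (2.5), this proves the claim on (I). On (II) we obtain
$$\|\psi_s\|_4\le C\big(1+|\ln y|+\|\ln(n/k')\mathbf 1_{k'\ge1}\|_4\big).$$

Put $z=n(1\wedge h^{\nu_0})$. By Markov's inequality and (2.1), $\Pr_s\{k'<k/2\}\le Cz/n$. We also have $(z/n)\ln^4n\le C\ln^4(e+z)$ and
$$\ln(e+z)\le\ln(n/k)+\ln(e+kz/n)\le 3\ln(e+u).$$
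Hence $\|\psi_s\|_4\le C(|\ln y|+\ln(e+u))$. If $y\ge1$, then $y^{\nu_0}\le Bz^2$, and (2.5) gives the claim.

If $y<1$, let $F=\{k'<k\}$, so that $\Pr_s(F)\le Cy^{\nu_0}$. Then
$$\mathbb E_s[\psi_s^2\mathbf 1_F]\le C\|\psi_s\|_4^2\,y^{\nu_0/2}\le C\ln^2(e+u).$$
Outside $F$ the observation is $(k,T_k)$. This part of $d^2$ is at most the squared Hellinger distance between the two laws of $T_k$. By the last item above, that is at most $C\varepsilon^2\ln^2(en/k)$. The same item covers $h=0$ on both paths. ∎

**Theorem 2.5.** *Let $1\le K\le n$ and $\Lambda=\ln(en/K)$. Suppose that a design has $\mathbb EN\le AK$ at $(\nu_0,1)$. For every $\beta>0$ there is $c=c(\beta,A,\nu_0)>0$ such that the laws of the data at $s=0$ and $s=\varepsilon$ are within $\beta$ in total variation, where*
$$\varepsilon=\frac c{\sqrt K}\ \text{ on (I)},\qquad\varepsilon=\frac c{\Lambda\sqrt K}\ \text{ on (II)}.$$

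*Proof.* These values are admissible for small $c$, because $\ln(en)=\Lambda+\ln K\le2\Lambda\sqrt K$.

On (II), first move every census later than $t^*=(Bn)^{1/\nu_0}$ to $t^*$. This does not increase $N$. If $M(t^*)=0$, the original data can be reconstructed from the new data and the auxiliary randomness. By (2.1), $\Pr_s\{M(t^*)>0\}\le C/B$. Fix $B$ so that this is at most $\beta/4$. It now suffices to bound the distance for the modified design by $\beta/2$.

Reveal the auxiliary randomness, and then proceed in steps. Step 0 reveals the first death time $\sigma_1$. Given $\sigma_i$, let $t$ be the first census at or after $\sigma_i$. Stop if there is none or if the population is extinct. Otherwise step $i$ reveals $M(t)$ and the first death time $\sigma_{i+1}$ after $t$.

This record determines all the census data. The values $k_i=M(\sigma_i)$ and $h_i=t-\sigma_i$ are known before step $i$, and we put $(k_0,h_0)=(n,0)$. Whether a given death is $\sigma_i$ depends only on the preceding holding times. Therefore step $i$ has conditional law $Q_s^{k_i,h_i}$. There are at most $N+1$ steps.

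Put $\mathcal H=\mathbb E_0\sum_id^2(k_i,h_i)$. On (I), Lemma 2.4 gives $\mathcal H\le C\varepsilon^2K$.

On (II), the $k_i$ are distinct, so $\sum_i\sqrt{n/k_i}\le2n$. By (2.1), the conditional mean of $k_i-M(\sigma_i+h_i)$ is of order $k_i(1\wedge h_i^{\nu_0})$, and these differences add up to at most $n$. Thus the values $u_i$ from Lemma 2.4 satisfy $\mathbb E_0\sum_iu_i\le Cn$.

Let $\kappa\le1+AK$ be the expected number of steps. The function $\ln^2(e+u)$ is positive and concave. Jensen's inequality therefore gives
$$\mathcal H\le C\varepsilon^2\kappa\ln^2(e+Cn/\kappa)\le C\varepsilon^2K\Lambda^2,$$
since the middle expression increases with $\kappa$. On both paths, $\mathcal H\le Cc^2$.

We finish with the usual Hellinger process argument (cf. Jacod and Shiryaev 2003, Chapter V). Let $W_i$ be the square root of the likelihood ratio of step $i$. Under $s=0$, the conditional means of $(W_i-1)^2$ and $1-W_i$ are $d^2(k_i,h_i)$ and $d^2(k_i,h_i)/2$. Hence
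$$\mathbb E_0\sum(W_i-1)^2=\mathcal H,\qquad\mathbb E_0\Big|\sum(W_i-1)\Big|\le\sqrt{\mathcal H}+\mathcal H/2.$$
Since $|\ln w-(w-1)|\le(w-1)^2$ near $w=1$, the product $\prod W_i^2$ tends to 1 in probability as $c\to0$, uniformly in $n$ and the design. So the total variation distance $\mathbb E_0(1-\prod W_i^2)_+$ tends to 0 uniformly. ∎

## 3 Parameter estimation

### 3.1 Point estimation

Theorem 2.1 is a logistic regression model:
$$\operatorname{logit}p_k=\nu\ln R_k-\ln\mu-\ln k.$$
For a set $\mathcal A$ of levels, let $(\hat\nu,\ln\hat\mu)\in\mathbb R^2$ maximize the partial log-likelihood (Cox 1975)
$$\mathcal L=\sum_{k\in\mathcal A}\big[\xi_k\ln p_k+(1-\xi_k)\ln(1-p_k)\big].$$
If $\nu$ is known, maximize over $\ln\mu$ alone.

We take $\mathcal A=\mathcal A_1\cup\mathcal A_2$, where $\mathcal A_g=\{k>n/2:R_k\in I_g\}$ for two intervals $I_1,I_2$. These intervals, and the number $\rho$ below, may depend on the first count. In that case only levels entered after the first census are used.

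**Lemma 3.1.** *Let $1\le K\le n$, $\Lambda=\ln(en/K)$, $B\ge1$ and $\beta>0$. Suppose that an exponential design has $\mathbb EN\le BK$, and that:*

*(a) $I_1,I_2\subset[\rho e^{-B\Lambda},\rho]$ with $1\le\rho\le n^B$, and $\ln I_1$ and $\ln I_2$ are at distance at least $\Lambda/B$;*

*(b) with probability at least $1-\beta$, we have $\rho^\nu\le Bn$ and $\sum_{\mathcal A_g}p_k\ge K/B$ for $g=1,2$.*

*If $K\ge K_0(B,\beta)$, each estimation error is at most $C(B,\beta)$ times its order in (1.1), with probability at least $1-2\beta$.*

*Proof.* Put $x_k=(1,\Lambda^{-1}\ln(R_k/\rho))$ and $\vartheta=(\nu\ln\rho-\ln\mu,\ \nu\Lambda)$. Then $\operatorname{logit}p_k=\vartheta\cdot x_k-\ln k$, and $|x_k|\le C$ on $\mathcal A$.

The score at the true parameter is the martingale sum $\sum_{\mathcal A}(\xi_k-p_k)x_k$. By (2.4), its second moment is at most $CK$. Its norm is thus at most $C\sqrt K$ with probability at least $1-\beta$.

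On the event in (b), $1-p_k\ge c$ on $\mathcal A$. By (a), every unit vector $v$ satisfies $|v\cdot x_k|\ge c$ throughout at least one of $\mathcal A_1,\mathcal A_2$. So the negative Hessian $\sum_{\mathcal A}p_k(1-p_k)x_kx_k^{\mathsf T}$ has smallest eigenvalue at least $cK$.

Moving $\vartheta$ by at most 1 changes each $p_k(1-p_k)$ by a bounded factor. Therefore
$$\mathcal L(\vartheta+v)-\mathcal L(\vartheta)\le C\sqrt K|v|-cK|v|^2,\qquad|v|\le1.$$
For large $K$, strict concavity gives a unique maximizer with $|\hat\vartheta-\vartheta|\le C/\sqrt K$. Solving for $\nu$ and $\ln\mu$ proves the first two bounds. For known $\nu$, repeat the argument with $x_k=1$. ∎

### 3.2 A fixed design

As is usual in locally optimal design, a fixed schedule may be tuned to a nominal order $\nu_0$. Define
$$\Theta_n=\{(\nu,\mu):|\nu-\nu_0|\le\eta/\ln(en),\ |\ln\mu|\le1\},$$
$$K_{\rm fix}=\min\{n,\ m,\ m^{\nu_0}\ln^{1-\nu_0}(e+n/m^{\nu_0})\},\qquad K_{\rm seq}=m\wedge n.$$
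Both paths of Section 2.3 lie in $\Theta_n$. On this set, $x^\nu\asymp x^{\nu_0}$ whenever $|\ln x|\le C\ln(en)$.

**Theorem 3.2.** *For every $\alpha>0$, some fixed design and estimators have errors at most $C_\alpha$ times the orders (1.1), with $K=K_{\rm fix}$ and with probability at least $1-\alpha$, throughout $\Theta_n$.*

*Proof.* If $K$ is bounded, the constant estimate $(\nu_0,1)$ suffices. Otherwise we discard censuses, changing $K$ by at most a constant factor, so that $m$ is even and both $m$ and $H=\ln(n/m^{\nu_0})$ exceed a large constant. Then
$$K\asymp\min\{m,m^{\nu_0}H^{1-\nu_0}\},\qquad\Lambda\asymp H.$$
Put
$$\ell=\min\{m/2,H/10\},\qquad q=\frac m{2\ell}\ge1,\qquad\rho_1=n^{1/\nu_0},\qquad\rho_2=\rho_1e^{-H/3}.$$

The design has two consecutive phases. Phase $g$ consists of $m/2$ exponential gaps with rates $\rho_ge^{-j/q}$, $1\le j\le m/2$. Take $I_g=[\rho_ge^{-\ell},\rho_g]$ and $\rho=\rho_1$. Condition (a) holds, $\rho^\nu\le Cn$, and Theorem 2.3 gives $\mathbb EN\le CK$. It remains to bound $\sum_{\mathcal A_g}p_k$ from below.

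Say that a variable *has size* $x$ if its ratio to $x$ and the reciprocal of that ratio are uniformly tight. By Markov's inequality and (2.3), a sum of independent exponentials has the size of its mean.

Put $s_g=q/\rho_g$. For $q\le j\le m/2$, the time of census $j$ of phase $g$ has size $s_ge^{j/q}$. For $g=2$ this uses $s_1e^\ell\le s_2$. Also, for $1\le i<n/2$, the time $D_{n-i}$ is $S$ evaluated at a sum of $i$ independent exponentials with means of order $1/n$. By self-similarity it has size $d_i=(i/n)^{1/\nu_0}$.

Consider the integers $i$ with $s_ge^{\ell/3}\le d_i\le s_ge^{2\ell/3}$. Since $s_2e^\ell\le e^{-H/2}$, they satisfy $q^{\nu_0}\le i<n/2$. The sum of their reciprocals is of order $\ell$.

Given $\beta>0$, there is a constant $B_0$ for which the following holds for each such $i$, once $\ell$ is large. With probability at least $1-\beta$, the time $D_{n-i}$ lies between two censuses of phase $g$ whose indices are within $B_0q$ of $q\ln(d_i/s_g)$. On this event,
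$$n-i\in\mathcal A_g,\qquad R_{n-i}\ge cq/d_i,\qquad p_{n-i}\ge cq^{\nu_0}/i.$$
Give $i$ the weight $1/i$. By Markov's inequality, the failures carry at most half the total weight with probability at least $1-2\beta$. In that case $\sum_{\mathcal A_g}p_k\ge cq^{\nu_0}\ell\ge cK$. Choose $\beta$ small and apply Lemma 3.1. ∎

### 3.3 A sequential design

The next design uses only the knowledge that $\nu\in[\nu_-,\nu_+]\subset(0,1)$. It lengthens the gaps polynomially during a pause and resets them after a change. This resembles polynomial back-off in communication protocols (Håstad et al. 1996). The gaps must grow fast enough to cross a pause cheaply, but slowly enough not to miss too much of the next burst.

Put $b=4/\nu_-^2$ and $l_0=\lfloor\delta m\rfloor$, where $\delta$ is a small constant.

**Algorithm.**

- *Step 1.* Take the first census after an exponential time of rate $n$. Let $\tilde\nu$ be the point of $[\nu_-,\nu_+]$ nearest to $1-\ln(n-M(t_1)+1)/\ln n$.
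- *Step 2.* If $m>n^{\nu_-/2}$, put $\rho_1=n^{1/\tilde\nu}$ and $\rho_2=m^{1/\tilde\nu}$. Otherwise put $\rho_1=n$ and $\rho_2=\sqrt n$.
- *Step 3.* In round $l=1,2,\dots$, use exponential gaps with rates $\rho^{(l)}j^{-b}$, $j=1,2,\dots$, until the count changes. Here $\rho^{(l)}=\rho_1$ for $l\le2l_0$, and $\rho^{(l)}=\rho_2$ afterwards.
- *Step 4.* Stop when $m$ censuses have been taken.

**Theorem 3.3.** *For every $\alpha>0$, some sequential design and estimators have errors at most $C_\alpha$ times the orders (1.1), with $K=K_{\rm seq}$ and with probability at least $1-\alpha$, for all $\nu\in[\nu_-,\nu_+]$ and $|\ln\mu|\le1$.*

*Proof.* By Theorem 2.1, for $i\le n/2$,
$$\Pr\{n-M(t_1)\ge i\}=\prod_{k=n-i+1}^n\frac{\mu k}{n^\nu+\mu k}.$$
Each factor is $1-x_k$ with $x_k\asymp n^{\nu-1}$. Thus $n-M(t_1)+1$ has size $n^{1-\nu}$, and $(\tilde\nu-\nu)\ln n$ is uniformly tight. If $K$ is bounded, the estimate $(\tilde\nu,1)$ suffices.

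Otherwise, after discarding censuses, assume that both $m$ and $n/m$ exceed a large constant. Outside an event of arbitrarily small probability,
$$M(t_1)\ge3n/4,\qquad cm\le\rho_2^\nu\le\rho_1^\nu\le Cn.\tag{3.1}$$
Condition on such a value of $M(t_1)$, and for now run the algorithm without Step 4.

*A contraction inequality.* Let $k_l$ be the count at the start of round $l$, and $J_l$ the number of censuses in that round. Set $J_l=0$ if $k_l\le n/2$. Put
$$Y_l=J_l^{b\nu},\qquad Y_0=(\rho_1/n)^\nu\ge1,\qquad\gamma=\frac b{b+1}.$$

Condition on the discrete record $\mathcal D_l=(k_1,J_1,\dots,J_{l-1},k_l)$, but not on the census times. Suppose $k_l=k>n/2$. The conditioning event is the intersection of $\{\xi_k=1\}$ with an event of $\mathcal G_k$ on which $R_k$ equals a constant $r$.

Let $T^*$ be the time remaining at level $k$ when it is first seen. By the proof of Theorem 2.1, $T^*$ is conditionally independent of the later $\mathcal E_j$, and
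$$\Pr\{T^*>x\mid\mathcal D_l\}=\frac{\Pr\{T_k>x+\mathcal E/r\}}{p_k}\le Cx^{-\nu}\Big(\frac1k+\frac1{r^\nu}\Big).\tag{3.2}$$
By (3.1), this is at most $C(rx)^{-\nu}$. Also $(\rho^{(l)}/r)^\nu\le Y_{l-1}$, because $\rho^{(l)}$ does not increase with $l$.

We have $J_l>j$ exactly when $T^*$ exceeds the sum of the first $j$ gaps of the round. That sum has mean of order $j^{b+1}/\rho^{(l)}$, so (2.3) gives
$$\Pr\{J_l>j\mid\mathcal D_l\}\le CY_{l-1}\,j^{-(b+1)\nu}.$$
Hence $\Pr\{Y_l>y\mid\mathcal D_l\}\le\min\{1,CY_{l-1}y^{-1/\gamma}\}$ for $y\ge1$. Integration yields
$$\mathbb E[Y_l\mid\mathcal D_l]\le CY_{l-1}^\gamma.\tag{3.3}$$
This is trivially true if $k_l\le n/2$.

By Jensen's inequality and induction, $\mathbb EY_l\le CY_0^{\gamma^l}$. Step 2 and the choice of $b$ ensure that $Y_0^{1/(b\nu)}\le\sqrt m$. Thus $\mathbb EY_l\le CY_0$ for all $l$, and $\mathbb EY_l\le C$ for $l>C\ln\ln m$.

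*The cost of $3l_0$ rounds.* Since $b\nu\ge1$, for large $m$ we have
$$\mathbb E\sum_{l\le3l_0}J_l\le C(l_0+\sqrt m\ln\ln m)\le C\delta m.$$
After level $k_l$ ends, the rate in force is $r=\rho^{(l)}J_l^{-b}$ until another level is seen. Each successive level is seen with conditional probability at least $r^\nu/(r^\nu+\mu n)$. So, given $\mathcal D_l$ and $J_l$, the drop $k_l-k_{l+1}$ has mean at most $1+\mu nY_l/(\rho^{(l)})^\nu$.

Using $nY_0/\rho_1^\nu=n^{1-\nu}$ for the first $C\ln\ln m$ rounds and (3.1) for the others, we get
$$\mathbb E\sum_{l\le3l_0}(k_l-k_{l+1})\mathbf 1_{k_l>n/2}\le C\big(nl_0/m+n^{1-\nu}\ln\ln m\big)\le C\delta n.$$
With probability at least $1-C\delta$, the first $3l_0$ rounds therefore finish within the budget, with more than $n/2$ individuals alive.

*The information collected.* Consider the two groups of rounds $l_0<l\le2l_0$ and $2l_0<l\le3l_0$. With probability at least $1-C/B_0$, at least half the rounds in each group have $J_l\le B_0$. Each such round in group $g$ ends by seeing a level with
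$$R_k\in I_g:=[\rho_gB_0^{-b},\rho_g].$$
Thus $\sum_{\mathcal A_g}\xi_k\ge l_0/2$. By (2.4), $\sum_{\mathcal A_g}p_k\ge\beta l_0/2$ for both groups, outside a further event of probability at most $2\beta$.

Choose $\delta$, $\beta$ and $1/B_0$ small, and only then fix the lower thresholds for $m$ and $n/m$. Since $\ln(\rho_1/\rho_2)\asymp\Lambda$, condition (a) then holds with $\rho=\rho_1$. We have verified (b), and $N\le m$. Lemma 3.1 applies. ∎

### 3.4 Interval estimation and optimality

Fix $\alpha\in(0,1/2)$. Define the *optimal half-width* for $\nu$, within a class of designs, as the infimum of the numbers $w$ for which some design and estimator satisfy
$$\Pr\{|\hat\nu-\nu|\le w\}\ge1-\alpha\quad\text{throughout }\Theta_n.$$
Define it in the same way for $\ln\mu$, and for $\ln\mu$ when $\nu=\nu_0$ is known.

**Theorem 3.4.** *For all $n\ge2$ and $m\ge1$, the three optimal half-widths have exactly the orders (1.1). Here $K=K_{\rm fix}$ for fixed designs, $K=K_{\rm seq}$ for sequential designs, and $K=n$ for complete observation. The constants depend only on $\nu_0$ and $\alpha$.*

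*Proof.* The upper bounds are Theorems 3.2 and 3.3. For complete observation, apply Theorem 3.3 with $m=n$.

For the lower bounds, $N\le m\wedge n$ and Theorem 2.3 show that every design in the class has $\mathbb EN\le CK$ at $(\nu_0,1)$. Apply Theorem 2.5 with $\beta<1-2\alpha$. Its proof also covers complete observation, with $n$ steps and all $h_i=0$.

An interval with coverage $1-\alpha$ at both ends of a path must then contain both target values with positive probability. So $2w$ is at least their difference. On (II), this difference is $c/(\Lambda\sqrt K)$ for $\nu$ and $c\ln n/(\nu_0\Lambda\sqrt K)$ for $\ln\mu$. On (I), it is $c/\sqrt K$ for $\ln\mu$. ∎

**Corollary 3.5.** *Let $n\to\infty$. For each of the three problems, sequential designs can match complete observation up to a constant factor if and only if $\liminf m/n>0$. Fixed designs can do so if and only if $\liminf m/n^{1/\nu_0}>0$.*

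*Proof.* By (1.1), the condition is $\liminf K/n>0$. For $K_{\rm fix}$, this is equivalent to $\liminf m^{\nu_0}/n>0$. ∎

For example, when $\nu=1/2$, the best fixed schedule needs order $n^2$ counts even if it is tuned to the true order. The sequential rule needs order $n$ counts without that knowledge.

### 3.5 Some extensions

Now let the levels $k=1,\dots,n$ be visited in increasing order, again with independent $\mathrm{ML}(\mu k)$ holding times. This is the fractional Yule process with one progenitor, stopped at size $n+1$. It is also the fractional sublinear death process, with $k-1$ denoting the number of deaths.

**Theorem 3.6.** *For these processes, let $\nu$ be known and $n\ge3$. The optimal half-width for $\ln\mu$ has order $(m\wedge n)^{-1/2}$ for sequential designs. For fixed designs it is at least $c\,m^{-\nu/2}(\ln\ln n)^{-(1-\nu)/2}$.*

*Proof.* Theorem 2.1 and the arguments for path (I) do not depend on the order of the levels. Hence every design has half-width at least $c(1+\mathbb EN)^{-1/2}$, with the expectation taken at $\mu=1$. This gives the sequential lower bound.

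At $\mu=1$, the expected number of events by time 1 is at most the Yule mean $E_{\nu,1}(1)$. All events lie in $S([0,x])$ for $x=1+\sum_{k\le n}\mathcal E_k/k$, where the $\mathcal E_k/k$ are the holding times of the underlying classical process. This $x$ is independent of $S$ and has mean at most $2+\ln n$. For a fixed design, Lemma 2.2 with $a=1$ and Jensen's inequality give $\mathbb EN\le Cm^\nu(\ln\ln n)^{1-\nu}$. This proves the last assertion.

For the sequential upper bound, we may assume that $m\le n$ and that $m$ is large. Take the first census at rate $m^{1/\nu}$, and use Step 3 with every $\rho^{(l)}=m^{1/\nu}$. Put $Y_0=1$, and $Y_l=0$ once the process has stopped.

Since $k_l\ge l$, the argument from (3.2) to (3.3) gives, for $l\le m$,
$$\mathbb EY_l\le C(m/l+\mathbb EY_{l-1})^\gamma\le C(m/l)^\gamma+\tfrac12\mathbb EY_{l-1}.$$
Therefore $\sum_{l\le\delta m}\mathbb EY_l\le C\delta^{1-\gamma}m$. As before, the first census and these rounds use on average at most $C\delta^{1-\gamma}m$ censuses and pass at most $C\delta^{1-\gamma}n$ levels.

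For small $\delta$, at least $\delta m/3$ levels of $\mathcal A=\{k\ge\delta m/2:R_k>0\}$ are thus seen, with probability close to one. By (2.4), $\sum_{\mathcal A}p_k\ge cm$ with probability close to one. On $\mathcal A$ we have $1-p_k\ge c$, because $R_k^\nu\le m$. The one-parameter argument of Lemma 3.1 gives an error of at most $C/\sqrt m$. ∎

## 4 Concluding remarks

We have found the order of the best precision available from any number of counts of a fractional linear death process. Choosing the census times sequentially lowers the cost of matching complete observation from order $n^{1/\nu}$ to order $n$. In both classes of designs, exponential gaps reduce rate-optimal estimation to logistic regression.

The results concern orders only. The constants have not been optimized, and the designs have not been tested numerically. Two further problems remain open: the transition to the classical case as $\nu\uparrow1$, where our bounds are not uniform, and the exact fixed-design and two-parameter rates for the Yule process.

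## References

Arratia, R., Barbour, A.D., Tavaré, S.: Logarithmic Combinatorial Structures: a Probabilistic Approach. European Mathematical Society, Zürich (2003)

Becker, G., Kersting, G.: Design problems for the pure birth process. Adv. Appl. Probab. 15, 255–273 (1983)

Bertoin, J.: Lévy Processes. Cambridge University Press, Cambridge (1996)

Cahoy, D.O., Polito, F.: Parameter estimation for fractional birth and fractional death processes. Stat. Comput. 24, 211–222 (2014). arXiv:1303.6690

Cox, D.R.: Partial likelihood. Biometrika 62, 269–276 (1975)

Davison, A.C., Hautphenne, S., Kraus, A.: Parameter estimation for discretely observed linear birth-and-death processes. Biometrics 77, 186–196 (2021)

Eshragh, A., Skerritt, M.P., Salvy, B., McCallum, T.: Optimal experimental design for partially observable pure birth processes. arXiv:2402.09772 (2024)

Gorenflo, R., Mainardi, F.: Fractional calculus: integral and differential equations of fractional order. In: Fractals and Fractional Calculus in Continuum Mechanics, 223–276. Springer, Vienna (1997)

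Håstad, J., Leighton, T., Rogoff, B.: Analysis of backoff protocols for multiple access channels. SIAM J. Comput. 25, 740–774 (1996)

Jacod, J., Shiryaev, A.N.: Limit Theorems for Stochastic Processes, 2 ed. Springer, Berlin (2003)

Javeed, A., Hooker, G.: Timing observations of diffusions. arXiv:1709.00771 (2017)

Kanter, M.: Stable densities under change of scale and total variation inequalities. Ann. Probab. 3, 697–707 (1975)

Kerger, P., Kobayashi, K.: Parameter estimation for one-sided heavy-tailed distributions. arXiv:2005.03662 (2020)

Meerschaert, M.M., Nane, E., Vellaisamy, P.: The fractional Poisson process and the inverse stable subordinator. Electron. J. Probab. 16, 1600–1620 (2011)

Orsingher, E., Polito, F.: Fractional pure birth processes. Bernoulli 16, 858–881 (2010)

Orsingher, E., Polito, F., Sakhno, L.: Fractional non-linear, linear and sublinear death processes. J. Stat. Phys. 141, 68–93 (2010)

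Pitman, J., Yor, M.: Arcsine laws and interval partitions derived from a stable subordinator. Proc. London Math. Soc. 65, 326–356 (1992)
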